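# Asymptotically Tight Bounds for Unit Length and Preemptive Minsum Scheduling with k Resources per Job

Claude

*Autonomous unpublished manuscript*

We study minsum scheduling when each job needs at most $k$ non-sharable resources or, more generally, when the conflict graph is $(k+1)$-claw free. For unit length or preemptive jobs, greedy algorithms approximate the sum of job completion times within a factor of $k$. Gandhi, Halldórsson, Kortsarz and Shachnai (*ACM Trans. on Algorithms, 4(1), 2008*) approximate the weighted sum of resource completion times within $2e\cdot k$.

We determine how far these ratios can be lowered as $k$ grows. Using the Unique Games Theorem, we show that unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the two objectives cannot be approximated within $(1/4-\epsilon)k$ and $(1/2-\epsilon)k$, respectively, for any $\epsilon>0$ and all large $k$. This holds already for unit lengths. We match both leading constants by randomized algorithms for preemptive jobs of arbitrary lengths and weights. The lower bounds also apply to non-preemptive jobs, where we do not match them. For that case we construct $(k+1)$-claw free instances on which forbidding preemption raises the optimum by a factor arbitrarily close to $k/2$.

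## 1. INTRODUCTION

### 1.1 The problems

Let $G=(V,E)$ be a conflict graph whose vertices are jobs. Job $v$ has a positive integer length $x_v$ and a weight $w_v\ge0$. A schedule runs an independent set of $G$ in each of the rounds $1,2,\dots$, and the completion time $f_v$ is the round in which $v$ runs for the $x_v$-th time. Minimizing $\sum_v w_vf_v$ is the *preemptive sum multicoloring* problem, `pSMC`. If the rounds of each job must be consecutive we get `npSMC`. For unit lengths the two coincide with *sum coloring*, `SC`.

When every job holds a set of at most $k$ resources while it runs, $G$ is an *intersection graph of $k$-sets*. Such a graph is *$(k+1)$-claw free*: an independent set has at most $k$ vertices in any closed neighborhood $N[v]$.

A resource is released for good when the last job that needs it completes. In the *resource completion times* problem, `RC`, we are given a family $\mathcal S$ of cliques with weights $w_S\ge0$, and we minimize $\sum_S w_Sf_S$, where $f_S=\max_{v\in S}f_v$. For $k$-sets, the cliques are those formed by the individual resources. We write `pRC` and `npRC` for the preemptive and non-preemptive versions.

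For a vector $z$ and a set $U$, we let $z(U)=\sum_{u\in U}z_u$.

### 1.2 Applications

*Dedicated processors.* If the resources are processors, then each job is a task that occupies up to $k$ prescribed processors at once. With unit lengths this is also the problem of sum coloring the edges of a hypergraph of rank $k$.

*Data migration.* If the resources are storage devices, then a job is a transfer involving up to $k$ devices, for instance the rebuilding of a file stored in several fragments. The `RC` objective measures how soon the devices return to service.

### 1.3 Our Results

Gandhi et al. [2008] list upper bounds for $k$-sets and for $(k+1)$-claw free graphs, but no lower bounds. We supply lower bounds, and show that for unit length and preemptive jobs they have the right leading constants.

We prove (in Section 2) that `SC` on intersection graphs of $k$-sets is hard to approximate within $(1/4-\epsilon)k$ for large $k$. We then prove (in Section 3) that `RC` with unit lengths is hard to approximate within $(1/2-\epsilon)k$. Both results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. They use the Unique Games Theorem, which is proved in a recent preprint [OpenAI 2026]. Without that preprint, they hold under the Unique Games Conjecture.

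We give (in Sections 4 and 5) randomized algorithms with expected ratios $(1/4+\epsilon)k$ for `pSMC` and $(1/2+\epsilon)k$ for `pRC`, on all $(k+1)$-claw free graphs with $k$ large. The running time is polynomial, with an exponent that depends only on $\epsilon$.

The non-preemptive algorithms of Gandhi et al. are analyzed against lower bounds on the preemptive optimum. We show (in Section 6) that on $(k+1)$-claw free graphs no such analysis can give a ratio below $k/2$. This needs no complexity assumption. The best leading constants for the non-preemptive problems remain open. Table I collects the bounds.

| Problem | Class | *l.b.* | *u.b.* |
|---|---|---|---|
| `SC`, `pSMC` | $k$-sets, $(k+1)$-claw free | **(1/4−o(1))k** | **(1/4+o(1))k** ($k$) |
| `pRC`, unit length `RC` | $k$-sets | **(1/2−o(1))k** | **(1/2+o(1))k** ($2e\cdot k$) |
| `npSMC` | $k$-sets | **(1/4−o(1))k** | $3.591k+0.5$ |
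| `npSMC` | $(k+1)$-claw free | **(1/4−o(1))k** | $1.796k^2+0.5$ |
| `npRC` | $k$-sets | **(1/2−o(1))k** | $2e\cdot k$ |

Table I. Bounds as $k\to\infty$. Boldface entries are proved here, and the others appear in [Gandhi et al. 2008]. The lower bounds hold under the assumptions stated above, and the new algorithms are randomized.

*Relation to set packing.* Hajiaghayi and Mittal [2026] recently showed that the approximation threshold of $k$-set packing, and of independent set in $(k+1)$-claw free graphs, is $(1/4+o(1))k$. This is the closest earlier work, but neither of its bounds transfers directly. A hard packing instance has one large independent set, whereas a cheap schedule must cover nearly all jobs by such sets. In the other direction, the standard reduction from sum coloring to independent set loses a factor of 4 [Bar-Noy et al. 1998], which only brings us back to the ratio $k$. For general min-sum set cover that loss is unavoidable [Feige et al. 2004]. Our results show that here the true loss is asymptotically 1 for job completion times and 2 for resource completion times.

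*Techniques.* From Hajiaghayi and Mittal we take the outline of the first reduction: sample a binary constraint system down to degree $d$, and encode each variable by about $d$ resources using linear maps. To obtain a covering we start from difference equations, whose solutions can be shifted. Their soundness is too weak for a union bound over all assignments, so we count spanning forests instead. The second reduction multiplies this gap by the factor 2 of concurrent open shop [Bansal and Khot 2010].

Our algorithms also borrow from Hajiaghayi and Mittal, namely a relaxation by local distributions and a rounding that alternates between raising a quadratic potential and committing to a small independent set. We need a guarantee in terms of the current loads, with constants independent of $k$. We obtain it through a different penalty term and a direct averaging argument. Fractional schedules are then turned into integral ones in small steps, as in the nibble method [Rödl 1985]. The geometric intervals and the random stretching of an LP schedule are standard [Hall et al. 1997; Queyranne and Sviridenko 2002].

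### 1.4 Related Work

The ratio $k$ is due to Bar-Noy et al. [1998] for `SC` and to Bar-Noy et al. [2000] for `pSMC`. Marx [2009] showed that `SC` is APX-hard on line graphs. We know of no earlier lower bound linear in $k$ for any of our problems.

Kim [2005] gave a ratio of $8k-7$ for resource completion times. For $k=2$ and unit lengths, Rohwedder and Schnaars [2026] obtain 2.617. Lindermayr et al. [2025] give a $(2+\epsilon)$-approximation for group completion times when processing rates may be chosen continuously from a given packing polytope.

For independent set in $(k+1)$-claw free graphs, hardness $(1/4-\epsilon)k$ is due to Lee and Manurangsi [2024] and to Minzer and Zheng [2024]. The first linear hardness for $k$-set packing is due to Lee et al. [2025]. The idea of deriving hardness of coloring from a covering form of completeness goes back to Feige and Kilian [1998].

## 2. HARDNESS OF SUM COLORING

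### 2.1 Equations that can be covered

A *unique game* consists of a bipartite graph with sides $A$ and $B$, a label set $\Sigma$, and a permutation $\pi_{ab}$ of $\Sigma$ for each edge $ab$. A labeling $\sigma$ satisfies $ab$ if $\pi_{ab}(\sigma(b))=\sigma(a)$. The *value* is the largest fraction of edges satisfied by a labeling.

The Unique Games Theorem [OpenAI 2026], conjectured by Khot [2002], states the following. For every $\gamma>0$ there are a fixed $\Sigma$ and a polynomial reduction from 3SAT that yields value at least $1-\gamma$ for satisfiable formulas and at most $\gamma$ otherwise. We may assume that all vertices of $A$ have the same degree [Khot and Regev 2008].

Khot et al. [2007] turn a game into a random equation over $\mathbb Z_R$, with a parameter $\eta\in(0,1)$. The unknowns are tables $F_b:\mathbb Z_R^\Sigma\to\mathbb Z_R$, for $b\in B$, with $F_b(z+c\mathbf 1)=F_b(z)+c$. Thus there is one variable for each $b$ and each class of vectors modulo $\mathbf 1$. Choose $a\in A$ uniformly, two independent random edges $ab,ab'$, and a uniform $z\in\mathbb Z_R^\Sigma$. Obtain $z'$ by resampling each coordinate of $z$ independently with probability $\eta$. The equation is
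$$F_b(z\circ\pi_{ab})=F_{b'}(z'\circ\pi_{ab'}),$$
which has the form $X_u-X_v=c$ in the variables.

We use their soundness theorem, which relies on [Mossel et al. 2010]. For all $R\ge2$ and $\eta$ there is a $\gamma_0>0$, independent of $\Sigma$, such that if the game has value at most $\gamma_0$, then no assignment satisfies the equation with probability above $R^{-\eta/2}$. (Their bound is at most $R^{-\eta/(2-\eta)}$ plus a term that vanishes with $\gamma_0$.)

LEMMA 2.1. *Fix rationals $\eta,\gamma\in(0,1)$ and integers $R,J,N\ge2$. There is a polynomial reduction from 3SAT to a distribution on equations $X_u-X_v=c$ over $\mathbb Z_R$ with these properties.*

(i) *Each of $u$ and $v$ is uniformly distributed. Given either one, the other takes any fixed value with probability at most $1/N$.*

(ii) *If the formula is satisfiable, there are assignments $A_1,\dots,A_J$ such that, for each $j\le J$, the equation is violated by all of $A_1,\dots,A_j$ with probability at most $\eta^j+\gamma$.*

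(iii) *Otherwise, every assignment satisfies the equation with probability at most $2R^{-\eta/2}$.*

PROOF. Increase $J$, if needed, so that $R(1-\eta/2)^J\le R^{-\eta/2}$. Take a game with error $\min(\gamma/2,\gamma_0)$. Replace $\Sigma$ by $\Sigma\times[J]$, letting the permutations act on the first component. This does not change the value. Now apply the construction above.

Given a labeling $\sigma$ of the original game that satisfies a $1-\gamma/2$ fraction of the edges, let $A_j$ be the assignment $F_b(z)=z_{(\sigma(b),j)}$. With probability at least $1-\gamma$, both chosen edges are satisfied by $\sigma$. In that case $A_j$ can violate the equation only if coordinate $(\sigma(a),j)$ is resampled. These resamplings are independent for different $j$, which gives (ii).

To get (i), replace each variable of $F_b$ by $N\deg(b)$ clones, and use an independent uniform clone on each side of the equation. Property (ii) is preserved.

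For (iii), decode an assignment of the clones by choosing one random clone of each variable. This preserves the probability of satisfying any equation on two distinct variables. The two variables coincide only if $z'$ is one of $R$ vectors determined by the other choices, and this has probability at most $R(1-\eta/2)^J\le R^{-\eta/2}$. □

### 2.2 Encoding a variable by resources

The next lemma plays the role of Lemma 10.7 in [Hajiaghayi and Mittal 2026]. We give a short recursive construction.

LEMMA 2.2. *Let $q$ be a prime, $r\ge1$, $d=q^r$ and $R=q^{2^{r-1}}$. There are sets $U(i,a)$, for $i\in[d]$ and $a\in\mathbb Z_R$, each of size at most $(q+3)^r$, such that $U(i,a)$ and $U(i',a')$ are disjoint exactly when $a=a'$ and $i\ne i'$.*

PROOF. We construct a family $\mathcal F_r$ of at most $(q+3)^r$ linear maps $\mathbb F_q^{2^{r-1}}\to\mathbb F_q^r$ such that, for every nonzero vector and every target, some map sends the vector to the target. This suffices. Identify $[d]$ and $\mathbb Z_R$ with the two spaces by arbitrary bijections, and put $U(i,a)=\{(\phi,i+\phi(a)):\phi\in\mathcal F_r\}$. Two such sets meet if and only if $\phi(a-a')=i'-i$ for some $\phi$.

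For $r=1$ take the $q$ scalar maps. For the inductive step, write $\phi=(\phi_1,\phi')$, where $\phi_1$ is the first coordinate. Let $(\alpha,\beta)$ range over the $q+1$ pairs $(0,1)$ and $(1,\beta)$, $\beta\in\mathbb F_q$. For each $\phi\in\mathcal F_r$, put in $\mathcal F_{r+1}$ the $q+1$ maps
$$(v,w)\mapsto(\alpha\phi_1(\xi),\ \beta\phi_1(\xi),\ \phi'(\xi)),\qquad \xi=\beta v-\alpha w,$$
and the two maps sending $(v,w)$ to $(\phi_1(v),\phi_1(w),\phi'(v))$ and to $(\phi_1(v),\phi_1(w),\phi'(w))$.

Let $(v,w)\neq0$, and write the target as $(c\alpha,c\beta,y')$. If $\xi\ne0$, choose $\phi$ with $\phi(\xi)=(c,y')$. Otherwise $(v,w)=(\alpha\zeta,\beta\zeta)$, where $\zeta\neq0$ equals $v$ or $w$. Choose $\phi$ with $\phi(\zeta)=(c,y')$, and use the corresponding one of the last two maps. □

### 2.3 The reduction

LEMMA 2.3. *For every $\eta>0$ and every sufficiently large fixed $k$, there are an integer $R\ge1/\eta$ and a randomized polynomial reduction from 3SAT to intersection graphs $H$ of $k$-sets, such that the following holds with probability at least $3/4$.*

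(i) *If the formula is satisfiable, $H$ has a proper coloring $u\mapsto(b_u-1)R+t_u$, with integers $b_u\ge1$ and $t_u\in[R]$. The average of $t_u$ is $(R+1)/2$, and the average of $b_u-1$ is at most $\eta$.*

(ii) *Otherwise, the independence number satisfies $\alpha(H)\le(4+\eta)|V(H)|/(kR)$.*

PROOF. We may assume that $\eta$ is a small rational, and prove the two bounds with $O(\eta)$ in place of $\eta$. Fix $r$ with $2^{r-1}/r\ge6/\eta^2$. Let $q$ be the largest prime with $2(q+3)^r\le k$, and let $d,R$ be as in Lemma 2.2. Then $R\ge d^{6/\eta^2}$, and $d=(1/2-o(1))k$ by the prime number theorem. Let $L=\lceil\log_2R\rceil$. Apply Lemma 2.1 with $J=d$, $\gamma=\eta/(6d)$ and $N=\lceil 2Ld^L/\eta\rceil$, and let $n$ be the number of variables.

*Sampling.* Draw $m=\lfloor(1-\eta)nd/2\rfloor$ independent equations, and view them as the edges of a multigraph on the variables. Delete every edge that has an endpoint of degree above $d$, or that lies on a cycle of length at most $L$. Loops and parallel pairs count as cycles.

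Fix one of the sampled edges. The contribution of the others to the degree of a given variable has mean at most $(1-\eta)d$ and variance at most $2d$. It therefore reaches $d$ with probability at most $2/(\eta^2d)$. By Lemma 2.1(i), the expected number of cycles of length $\ell$ through the edge is at most $(2m/n)^{\ell-1}/N$. Hence, for large $k$, the edge is deleted with probability at most $\eta$. With probability at least $0.9$, the number of remaining equations is $m'\ge(1-10\eta)m$.

*The jobs.* At each variable, give the remaining incident equations distinct indices in $[d]$. Consider an equation $X_u-X_v=c$ with index $i$ at $u$ and index $i'$ at $v$. For each $a\in\mathbb Z_R$, create a job that stands for the solution $X_u=a+c$, $X_v=a$, and uses the resources
$$\big(\{u\}\times U(i,a+c)\big)\ \cup\ \big(\{v\}\times U(i',a)\big).$$
There are $m'R$ jobs, each with at most $k$ resources. By Lemma 2.2, two distinct jobs conflict exactly when they give different values to a common variable. Thus $H$ is the usual conflict graph of partial assignments [Feige et al. 1996], and $\alpha(H)$ is the largest number of remaining equations that can be satisfied together.

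*The satisfiable case.* For a remaining equation $e$, let $b(e)$ be the least $j\le d$ such that $A_j$ satisfies $e$. Split the equations that have no such $j$ greedily into $2d$ matchings, and give these the values $b(e)=d+1,\dots,3d$. The jobs of $e$ inherit the value $b(e)$.

If $b(e)=j\le d$, then each job of $e$ agrees with exactly one shifted assignment $A_j+t$, $t\in[R]$, and we give it this $t$. If $b(e)>d$, we give the $R$ jobs of $e$ the $R$ values of $t$ in any order. The resulting coloring is proper, and every equation uses each $t$ once.

Let $\bar b(e)$ be the least $j\le d$ such that $A_j$ satisfies $e$, or $3d$ if there is none. Then $b(e)\le\bar b(e)$, and for a sampled equation
$$\mathbf E[\bar b(e)-1]\le\sum_{j=1}^{d-1}(\eta^j+\gamma)+2d(\eta^d+\gamma)\le3\eta .$$
So $\sum_e(b(e)-1)\le30\eta m$ with probability at least $0.9$, and (i) follows.

*The unsatisfiable case.* Suppose that some assignment satisfies more than $(1+\eta)n$ remaining equations. From the graph of these equations discard the components that are trees. In what is left, the number of edges exceeds the number of vertices by more than $\eta n$. Each component contains a cycle, and so has more than $L$ vertices.

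Hence there are a forest $F_0$ of sampled equations with at most $n/L$ components, and a set $F_1$ of $\lceil\eta n\rceil$ further sampled equations on its vertices, that are satisfied together. The assignment on the vertices of $F_0$ is determined by its value at the first variable of each component.

Each of $F_0,F_1$ is given by at most $n$ of the $m$ sample positions, for which there are at most $(em/n)^n\le(2d)^n$ choices. There are at most $R^{n/L}\le2^n$ lists of values for the components. Fix these choices and reveal the equations of $F_0$. This determines an assignment, which we extend by zeros. The equations of $F_1$ are independent of it. By Lemma 2.1(iii), the total probability is at most
$$(8d^2)^n\,(2R^{-\eta/2})^{\eta n}\le(16/d)^n .$$
Outside this event, $\alpha(H)\le(1+\eta)n$. Since $|V(H)|=m'R\ge(1-O(\eta))nkR/4$, we get (ii). □

In case (i) the average color is at most $(1+3\eta)R/2$. In case (ii) every color class has at most $\alpha(H)$ vertices, so the average color is at least $|V(H)|/(2\alpha(H))\ge kR/(8+2\eta)$. Comparing the two gives the following.

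THEOREM 2.4. *Let $\epsilon>0$ and let $k$ be sufficiently large. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial time $(1/4-\epsilon)k$-approximation algorithm for* `SC` *on intersection graphs of $k$-sets, even with unit weights and with the sets given.*

The same bound follows for `pSMC` and `npSMC`, and for $(k+1)$-claw free graphs.

## 3. HARDNESS OF RESOURCE COMPLETION TIMES

We use the following theorem, which Bansal and Khot [2010] derived from the Unique Games Conjecture. For every $g\ge2$ and $\delta>0$, there is a polynomial reduction from 3SAT to $g$-uniform hypergraphs $(O,\mathcal E)$ such that:

- If the formula is satisfiable, there are disjoint sets $O_1,\dots,O_g\subseteq O$, each of size at least $(1-\delta)|O|/g$, and each meeting every hyperedge at most once.
- Otherwise, every subset of $O$ that contains no hyperedge has size at most $\delta|O|$.

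In concurrent open shop, the hyperedges are machines and the elements of $O$ are orders. We replace each machine by a copy of the resources of $H$, and each operation by many copies of the jobs of $H$. An order cannot simply wait for all of its jobs, because a few jobs of $H$ are late even in the satisfiable case. Instead, we represent it by many overlapping resources, each of which waits for a small sample.

THEOREM 3.1. *Let $\epsilon>0$ and let $k$ be sufficiently large. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial time $(1/2-\epsilon)k$-approximation algorithm for* `RC` *with at most $k$ resources per job, even with unit lengths and weights in $\{0,1\}$.*

PROOF. For a small $\delta>0$, put $g=\lceil1/\delta\rceil$, $s=\lceil3/\delta^2\rceil$ and $\eta=\delta/s$. From one formula construct both $(O,\mathcal E)$ and the graph $H$ of Lemma 2.3, with $k-s$ in place of $k$. Let $P=\lceil s^2|\mathcal E|/\delta\rceil$ and $\Xi=V(H)\times[P]$.

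Choose independent random permutations $\pi_1,\dots,\pi_s$ of $\Xi$, and let $\Gamma(\zeta)=\{\pi_1(\zeta),\dots,\pi_s(\zeta)\}$. For fixed sets $Z,Y\subseteq\Xi$ of size at least $\delta|\Xi|$, the probability that $\Gamma(Z)$ misses $Y$ is at most $e^{-s\delta^2|\Xi|}$. So, except with probability $(4/e^3)^{|\Xi|}$,
$$|Z|\ge\delta|\Xi|\quad\Longrightarrow\quad|\Gamma(Z)|\ge(1-\delta)|\Xi|. \tag{1}$$

For each hyperedge $e$, make a private copy of the resources of $H$, all of weight 0. For each $o\in O$ and $\zeta\in\Xi$, make a resource $(o,\zeta)$ of weight 1. For each $e\in\mathcal E$, $o\in e$ and $\xi=(u,p)\in\Xi$, create a unit job $(e,o,\xi)$. It uses the resources of $u$ in the copy belonging to $e$, and all resources $(o,\zeta)$ with $\xi\in\Gamma(\zeta)$. A job then has at most $k$ resources, and a resource $(o,\zeta)$ has at most $s|\mathcal E|$ jobs. We compare the average completion times of the resources of weight 1 in the two cases.

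*The satisfiable case.* In each hyperedge $e$, number the vertices by distinct values $\ell(e,o)\in[g]$, so that a vertex of $O_\ell$ gets the value $\ell$. Let $\ell_o$ be the largest value that $o$ receives. The average of $\ell_o$ is at most $(g+1)/2+\delta g$.

Divide time into windows of $P'=P+s^2|\mathcal E|\le(1+\delta)P$ rounds, indexed in lexicographic order by triples $(b,\ell,t)$ with $b\ge1$, $\ell\in[g]$, $t\in[R]$. Place job $(e,o,(u,p))$ in window $(b_u,\ell(e,o),t_u)$.

Two jobs of a window with the same $e$ have the same $o$, and their vertices of $H$ have the same color. Thus, within its window, a job shares resources of weight 0 with only $P-1$ other jobs. It shares resources of weight 1 with at most $s^2|\mathcal E|$ jobs. Greedy coloring therefore schedules each window within its $P'$ rounds.

Resource $(o,\zeta)$ completes by round
$$RP'\Big(\ell_o+g\sum_{(u,p)\in\Gamma(\zeta)}(b_u-1)\Big).$$
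The inner sum averages at most $s\eta=\delta$ over $\zeta$. Hence the average completion time is at most $(1+O(\delta))\,gRP/2$.

*The unsatisfiable case.* Fix any schedule, and let $t^*=(1-\delta)g|\Xi|/\alpha(H)$. Call $o$ *early* if at least $\delta|\Xi|$ of the resources $(o,\zeta)$ complete before time $t^*$. If $o$ is early and $o\in e$, then by (1) at least $(1-\delta)|\Xi|$ jobs $(e,o,\xi)$ complete before $t^*$.

At most $\alpha(H)$ jobs with a given $e$ run in one round, so fewer than $(1-\delta)g|\Xi|$ of them complete before $t^*$. It follows that no hyperedge consists of early vertices only, and so at most $\delta|O|$ vertices are early. The average completion time is then at least
$$(1-\delta)^2t^*\ \ge\ (1-\delta)^3\,gRP\,\frac{k-s}{4+\eta}.$$

The ratio of the two bounds is $(1/2-O(\delta))(k-s)$. The reduction succeeds with probability at least $2/3$, and the theorem follows. □

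## 4. FRACTIONAL SCHEDULES FROM LOCAL CONSTRAINTS

We turn to showing that the constants $1/4$ and $1/2$ cannot be raised.

For an integer $C$, let $Q_C$ be the set of vectors $y\in\mathbb R_{\ge0}^V$ such that, for every vertex $a$, the restriction of $y$ to $N[a]$ is a convex combination of independent sets of size at most $C$. (We identify sets with their incidence vectors.) The set $Q_C$ is convex and closed under decreasing coordinates. It is described by a linear program of size $|V|^{O(C)}$.

THEOREM 4.1. *For every $\epsilon\in(0,1)$ there is a $K=K(\epsilon)$ with the following property. Let $G$ be any graph, let $C$ be a constant, and let $y\ge0$ be a rational vector such that $Ky\in Q_C$, and $y(N[v])\le1$ whenever $y_v>0$. Then $(4-\epsilon)y$ can be written, in polynomial time, as a convex combination of independent sets.*

We use the decomposition theorem of Carr and Vempala [2002], in its packing form [Lavi and Swamy 2011]. It says that such a combination for $\beta y$ can be computed in polynomial time, provided that for every profit vector $p\ge0$ we can find in polynomial time an independent set of profit at least $\beta\sum_vp_vy_v$.

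Let $P=\sum_vp_vy_v>0$. After rescaling $\epsilon$, it is enough to find a set of profit $(4-O(\epsilon))P$, and we may assume that $1/\epsilon$ is a large integer. At the cost of a factor $1-O(\epsilon)$, we delete the vertices with $p_vy_v<\epsilon P/|V|$, and assume that $p_v=r_v^2$ for rationals $r_v>0$. Set $\tau=\epsilon^{-2/\epsilon}$ and $K=\lceil\tau e^{1/\epsilon}\rceil$.

### 4.1 The potential

Write $u\sim v$ for $u\in N[v]$. Sums over $u\sim v$ run over ordered pairs and include $u=v$. Let $\lambda^0_v=r_vy_v$, and for $\lambda\ge0$ define
$$\Phi(\lambda)=2\sum_vr_v\lambda_v-\sum_{u\sim v}\lambda_u\lambda_v-2\epsilon\sum_vr_v\int_0^{\lambda_v}\ln(1+\xi/\lambda_v^0)\,d\xi .$$
Since $r_ur_v\le(p_u+p_v)/2$ and $y(N[v])\le1$, we have $\sum_{u\sim v}\lambda^0_u\lambda^0_v\le P$. Hence $\Phi(\lambda^0)\ge(1-2\epsilon)P$. Put $h_v=\lambda(N[v])$ and
$$g_v=\tfrac12\,\partial\Phi/\partial\lambda_v=r_v-h_v-\epsilon r_v\ln(1+\lambda_v/\lambda^0_v).$$
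Call $\lambda$ *stable* if $|g_v|\le\epsilon r_v$ for all $v$ with $\lambda_v>0$.

We start at $\lambda^0$, and delete a vertex permanently when its coordinate becomes zero. To make $\lambda$ stable, we repeatedly take a violating $v$ and move $\lambda_v$ by $\epsilon\lambda_v^0/4$ in the direction of the sign of $g_v$. The coordinate stays a nonnegative multiple of this step.

Since $|\partial g_v/\partial\lambda_v|\le2/y_v$, a step changes $g_v$ by at most $\epsilon r_v/2$. It therefore raises $\Phi$ by at least $\epsilon^2p_vy_v/4$. A coordinate grows only when $g_v>0$, so at all times
$$\lambda_v\le e^{1/\epsilon}\lambda^0_v. \tag{2}$$
In this range $|\Phi|=O_\epsilon(P)$, so a stable vector is reached in $O_\epsilon(|V|)$ steps. (Evaluating $g_v$ to within a small multiple of $\epsilon r_v$ affects only the constants.)

At a stable vector, $h_v\le(1+\epsilon)r_v\le2r_v$ for all remaining vertices. Let $m(B)=\sum_{b\in B}r_b\lambda_b$. Setting $\lambda$ to zero on a set $B$ lowers $\Phi$ by exactly
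$$\sum_{b,c\in B,\ b\sim c}\lambda_b\lambda_c+2\sum_{b\in B}\lambda_bg_b+2\epsilon\sum_{b\in B}r_b\int_0^{\lambda_b}\frac{\xi\,d\xi}{\lambda_b^0+\xi},$$
which at a stable vector is at most
$$\Delta(B):=\sum_{b,c\in B,\ b\sim c}\lambda_b\lambda_c+4\epsilon\,m(B).$$

### 4.2 Finding a cheap independent set

LEMMA 4.2. *If $\lambda\neq0$ is stable, then its support contains a nonempty independent set $T$ with $|T|\le C$ and $\Delta(N[T])\le(1/4+O(\epsilon))\,p(T)$.*

PROOF. All vertices below are in the support. Choose a vertex $a$ with probability $\lambda_a/\lambda(V)$. By (2), $\tau\lambda_u/r_u\le Ky_u$. Since $Ky\in Q_C$, we can choose an independent set $I\subseteq N[a]$, of size at most $C$, that contains each $u\in N[a]$ with probability $\tau\lambda_u/r_u$. Independently, choose $q$ uniformly from the $1/\epsilon$ numbers $1,\epsilon^2,\epsilon^4,\dots,\epsilon^{2/\epsilon-2}$. Form $T$ by keeping each vertex of $I$ independently with probability $q$.

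For a random variable $Z$, write $\langle Z\rangle=(\lambda(V)/\tau)\,\mathbf E[Z/q]$. For fixed $a\sim u$, the indicator of the event that $a$ is chosen and $u\in T$ has $\langle\cdot\rangle=\lambda_a\lambda_u/r_u$. Therefore
$$\langle p(T)\rangle=W,\qquad\text{where }W=\sum_u\lambda_uh_ur_u=\sum_u\lambda_u\,m(N[u])>0 .$$

Let $n_b=|N[b]\cap I|$. Given $a,I,q$, the probability that $b\in N[T]$ is at most $\min(1,qn_b)$. Also,
$$\Big\langle\sum_b qn_b\,r_b\lambda_b\Big\rangle=\sum_u\frac{\lambda_uh_u}{r_u}\,m(N[u])\le2W. \tag{3}$$
In particular, the term $4\epsilon\,m(N[T])$ contributes at most $8\epsilon W$ to $\langle\Delta(N[T])\rangle$. It remains to bound the sum over pairs.

Call $b$ *exceptional* if $b\in N[a]$ or $qn_b>\epsilon$, and let $X$ be the set of exceptional vertices in $N[T]$. The pairs with a member in $X$ contribute at most $2\sum_{b\in X}\lambda_bh_b\le4m(X)$. By the choice of $\tau$,
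$$\langle m(N[a])\rangle=W\,\mathbf E[1/q]/\tau\le\epsilon W.$$
For a fixed $n_b$, at most one value of $q$ satisfies $\epsilon<qn_b\le1/\epsilon$, and every value with $qn_b>1/\epsilon$ has $1/q<\epsilon n_b$. So the average over $q$ of $\mathbf 1[qn_b>\epsilon]\min(1,qn_b)/q$ is at most $2\epsilon n_b$. Together with (3), this gives $\langle m(X)\rangle\le5\epsilon W$. These pairs thus contribute at most $20\epsilon W$.

Now let $b\sim c$ both be non-exceptional. They lie in $N[T]$ either through one common vertex of $T$ or through two distinct ones. Given $a,I,q$, this has probability at most
$$q\,|N[b]\cap N[c]\cap I|+q^2n_bn_c .$$
The second term is at most $\epsilon qn_b$. Summed with weights $\lambda_b\lambda_c$, it gives at most $2\epsilon\sum_bqn_br_b\lambda_b$, which contributes at most $4\epsilon W$ by (3). Since $b\notin N[a]$, the first term contributes at most
$$\sum_u\frac{\lambda_u}{r_u}\sum_{b\in N[u]}\lambda_b\cdot\lambda(N[u]\setminus N[b])\cdot\lambda(N[u]\cap N[b]).$$
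The last two factors account for the choices of $a$ and $c$, respectively. They add up to $h_u$, so their product is at most $h_u^2/4$. The whole sum is therefore at most $\sum_u\lambda_uh_u^3/(4r_u)\le(1+\epsilon)^2W/4$.

Altogether, $\langle\Delta(N[T])\rangle\le\big((1+\epsilon)^2/4+32\epsilon\big)\langle p(T)\rangle$. An empty $T$ contributes zero to both sides, so some nonempty $T$ satisfies the same inequality. □

PROOF OF THEOREM 4.1. Make $\lambda$ stable. If $\lambda\ne0$, find a set $T$ as in Lemma 4.2 by enumeration, add it to the output, set $\lambda$ to zero on $N[T]$, and repeat. The output is independent, and there are at most $|V|$ iterations.

The potential starts at $(1-2\epsilon)P$ or more and ends at 0. It decreases only when a set $T$ is added, and then by at most $(1/4+O(\epsilon))p(T)$. Hence the output has profit at least $(4-O(\epsilon))P$. □

## 5. MATCHING ALGORITHMS FOR PREEMPTIVE SCHEDULING

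In this section $G$ is $(k+1)$-claw free and $\epsilon\le1/10$. Lengths may be given in binary, and a schedule is stored as a list of independent sets with multiplicities.

*First-fit* takes the jobs in a given order, and assigns to each one the earliest rounds not used by its earlier neighbors. A job then completes by the total length of itself and those neighbors.

We use Chernoff bounds and the following inequality (see [Vondrák 2010]). If $F$ is a nonnegative monotone submodular function of independent 0/1 variables, with marginal values at most $b$, then
$$\Pr\big[F\le(1-\epsilon)\mathbf EF\big]\le\exp\big(-\epsilon^2\,\mathbf EF/(2b)\big). \tag{4}$$

### 5.1 Scheduling one block

LEMMA 5.1. *Let $c=\epsilon^4/32$. For every $\gamma>0$ there are $K'$ and $k'$, depending only on $\epsilon$ and $\gamma$, with the following property. Let $C$ be a constant and $D\ge k\ge k'$. Let $z\ge0$ be an integer vector such that $(K'/D)z\in Q_C$, and $z(N[v])\le D$ whenever $z_v>0$. Then we can construct in randomized polynomial time a sequence of rounds, of expected length at most $(1/4+O(\epsilon))D$, in which each job $v$ receives $z_v$ rounds except with probability $\gamma e^{-cD/k}$.*

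PROOF. Let $M$ be a large integer, to be chosen at the end, and set $k'=M^2$ and $K'=KM/\epsilon$. Let $D_i=(1-\epsilon(1-\epsilon)^2)^iD$. We run phases $i=0,1,\dots$ as long as $D_i>\epsilon D$.

We let $z$ denote the remaining demand. A job may *fail*, in which case its remaining demand is set to zero. At the start of phase $i$, every job with positive demand will satisfy $z(N[v])\le D_i$. The phase applies the following steps to these jobs.

(i) Split $z=z^1+\dots+z^M$, independently for different jobs, so that $z^j_v$ is the floor or the ceiling of $z_v/M$ and has mean $z_v/M$. Job $v$ fails if $z^j(N[v])>(1+\epsilon)D_i/M$ for some $j$.

(ii) For each $j$, apply Theorem 4.1 to $y=Mz^j/((1+\epsilon)D_i)$, restricted to the surviving jobs. The choice of $K'$ ensures that $Ky\in Q_C$. After scaling, we obtain
$$\epsilon z^j=\sum_I\mu^j_I\mathbf 1_I,\qquad\sum_I\mu^j_I=\frac{\epsilon(1+\epsilon)D_i}{(4-\epsilon)M}.$$

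(iii) Round each $\mu^j_I$ independently to a neighboring integer, preserving its mean, and run $I$ for that many rounds. If $u$ gets $Y_u^j$ rounds from part $j$, decrease $z_u$ by $\min(Y^j_u,z^j_u)$.

(iv) An unfinished job $v$ fails if now $z(N[v])>D_{i+1}$.

After the last phase, first-fit completes the surviving jobs within $\epsilon D$ rounds. The expected total length is at most
$$\epsilon D+\sum_i\frac{\epsilon(1+\epsilon)D_i}{4-\epsilon}\le\epsilon D+\frac{(1+\epsilon)D}{(4-\epsilon)(1-\epsilon)^2}=(1/4+O(\epsilon))D.$$

By a Chernoff bound, $v$ fails in step (i) with probability at most $M\exp(-\epsilon^3D/(3M))$.

For step (iv), condition on the outcome of step (i), and let $Z\le D_i$ be the value of $z(N[v])$ at that point. We may assume $Z>D_{i+1}\ge\epsilon D/2$, as otherwise $v$ cannot fail. Each $Y=Y^j_u$ is a sum of independent 0/1 variables, some of them constant, with mean $\epsilon z^j_u$. So $\mathbf E[Y(Y-1)]\le(\epsilon z^j_u)^2$. For $z_u^j\ge1$ we have $\min(Y,z_u^j)\ge Y-Y(Y-1)/z_u^j$. Hence the decrease
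$$F=\sum_j\sum_{u\in N[v]}\min(Y_u^j,z_u^j)$$
satisfies $\mathbf EF\ge\epsilon(1-\epsilon)Z\ge\epsilon^2D/4$.

The function $F$ is monotone and submodular in the roundings of step (iii). A set $I$ from part $j$ has at most $\min(k,z^j(N[v]))$ vertices in $N[v]$, so the marginal values are at most $b=\min(k,2D/M)$. If $F>(1-\epsilon)\mathbf EF$, then $Z-F\le D_{i+1}$. By (4), $v$ fails in step (iv) with probability at most $\exp(-\epsilon^4D/(8b))$.

Since $D\ge k\ge M^2$, both $D/M$ and $D/b$ are at least $(M+D/k)/4$. Thus $v$ fails in a given phase with probability at most $(M+1)e^{-cM}e^{-cD/k}$. The number of phases depends only on $\epsilon$, so a large enough $M$ gives the lemma. □

### 5.2 The linear program

We choose $\gamma$ below as a function of $\epsilon$. Then we take $K'$ from Lemma 5.1, set $C=\lceil4K'/\epsilon^3\rceil$, and assume that $k$ is large in terms of all these constants. For `pSMC`, let $\mathcal S$ be the family of singletons.

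Let $\mathcal P$ be the set of vectors $z\in(2k/C)Q_C$ such that $z_v\le1$ and $z(N[v])\le k$ for all $v$, and $z(S)\le1$ for all $S\in\mathcal S$. Every independent set belongs to $\mathcal P$, because its part in any $N[a]$ splits into at most $\lceil k/C\rceil\le2k/C$ sets of size at most $C$.

Define $t_0=0$, $t_1=1$ and $t_i=\lceil(1+\epsilon)t_{i-1}\rceil$ for $i\ge2$. Interval $i$ consists of the $\ell_i=t_i-t_{i-1}$ rounds ending at $t_i$. Note that $t_i\le2\ell_i/\epsilon$. We use enough intervals to cover $\sum_vx_v$ rounds. The nonnegative variable $y_{v,i}$ is the fraction of $v$ processed in interval $i$, and the nonnegative variable $y_{S,i}$ indicates that $S$ completes there.

$$
\begin{aligned}
(LP)\quad\text{minimize }\ &\sum_{S\in\mathcal S}w_S\sum_it_i\,y_{S,i}\\
\text{subject to: }\ &\textstyle\sum_iy_{v,i}=1,\quad\sum_iy_{S,i}=1&&\forall v,\ \forall S\\
&(x_vy_{v,i})_{v\in V}\in\ell_i\mathcal P&&\forall i\\
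&\textstyle\sum_{j\le i}y_{S,j}\le\sum_{j\le i}y_{v,j}&&\forall i,\ \forall S,\ \forall v\in S
\end{aligned}
$$

The program has polynomial size. Every round of interval $i$ has index at least $t_i/(1+\epsilon)$, so its value is at most $(1+\epsilon)OPT$.

Fix an optimal solution. For $\theta\in(0,1]$, let $i_v(\theta)$ be the least $i$ with $\sum_{j\le i}y_{v,j}\ge\theta$, and define $i_S(\theta)$ in the same way. Then $i_v(\theta)\le i_S(\theta)$ for $v\in S$, and
$$f^*_S:=\sum_it_iy_{S,i}=\int_0^1t_{i_S(\theta)}\,d\theta .$$
Adding the constraints of the first $i$ intervals shows that
$$\big(x_v\,\mathbf 1[i_v(\theta)\le i]\big)_{v\in V}\in(t_i/\theta)\,\mathcal P. \tag{5}$$

### 5.3 The algorithm and its approximation ratio

**Algorithm** BLOCKS

(i) For `pSMC`, set $\alpha=1$. For `pRC`, draw $\alpha\in[\epsilon,1]$ with density $2\alpha/(1-\epsilon^2)$. Let $\pi_{v,i}$ be the probability that $i_v(\theta)=i$ when $\theta$ is uniform in $[\epsilon\alpha,\alpha]$.

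(ii) Independently for each job, divide $x_v$ into integer demands $z_{v,i}$ with means $x_v\pi_{v,i}$. For `pSMC`, put all of $x_v$ in one block $i$, drawn with probability $\pi_{v,i}$. For `pRC`, round each $x_v\pi_{v,i}$ up or down, keeping the sum equal to $x_v$.

(iii) Let $\mu_i=k\ell_i/(\alpha(1-\epsilon))$. A job with $z_{v,i}>0$ fails in block $i$ if $\sum_{u\in N[v]}z_{u,i}>(1+\epsilon)\mu_i$. Schedule the other demands of block $i$ by Lemma 5.1, with $D=(1+\epsilon)\mu_i$. Let $\psi$ be the concatenation of these schedules.

(iv) Let $\psi'$ be the first-fit schedule of all jobs, in order of $i_v(1/2)$.

(v) Run $\psi$, padded with idle rounds. For each $i\ge1$, after round $t_i$ of $\psi$, continue $\psi'$ up to its round $\lfloor\epsilon t_i\rfloor$. Stop when $\psi'$ ends, and discard any surplus rounds of a job.

THEOREM 5.2. *For every $\epsilon>0$ there is a $k_0$ such that, on $(k+1)$-claw free graphs with $k\ge k_0$, there are randomized algorithms with expected ratios $(1/4+\epsilon)k$ for* `pSMC` *and $(1/2+\epsilon)k$ for* `pRC`*. They run in polynomial time for fixed $\epsilon$.*

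PROOF. We prove the ratios for BLOCKS with $O(\epsilon)$ in place of $\epsilon$.

*Lemma 5.1 applies.* If $z_{v,i}>0$, then $i_v(\epsilon^2)\le i$. By (5), the demand vector of block $i$ lies in $(t_i/\epsilon^2)\mathcal P$, and hence in $(2\ell_i/\epsilon^3)\mathcal P$. By the choice of $C$, it lies in $(k\ell_i/K')Q_C$. Since $D\ge k\ell_i\ge k$, the conditions of the lemma hold. We also get $z_{v,i}\le2\ell_i/\epsilon^3$, which is at most $\epsilon\mu_i/2$ for large $k$.

*Failures are rare.* Fix $\alpha$, and condition on a positive value of $z_{v,i}$. We have $\pi_{u,i}\le y_{u,i}/(\alpha(1-\epsilon))$, so the demands of the neighbors of $v$ have total mean at most $\mu_i$. Job $v$ fails the test in step (iii) only if their sum exceeds $(1+\epsilon/2)\mu_i$.

For `pSMC`, the summands are independent and at most $2\ell_i/\epsilon^3$. The probability is then at most $\exp(-\epsilon^5k/24)\le\gamma$. Adding the probability from Lemma 5.1, a job fails with probability at most $2\gamma$.

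For `pRC`, the sum consists of independent 0/1 variables and constants. The probability is then at most $\exp(-\epsilon^2k\ell_i/12)\le\gamma e^{-c\ell_i}$. Lemma 5.1 adds at most $\gamma e^{-c\ell_i}$. By the clique constraints in $\mathcal P$, the expected number of jobs of $S$ with $z_{v,i}>0$ is at most $2\ell_i/\epsilon$. So some job of $S$ fails with probability at most
$$\frac{4\gamma}{\epsilon}\sum_i\ell_ie^{-c\ell_i}.$$
Since $\ell_i\ge\epsilon i/2$, the series is bounded by a function of $\epsilon$ alone.

We choose $\gamma$ so that, in both problems, each $S$ contains a failed job with probability at most $\epsilon^2$.

*The cost of a failure.* By (5) with $\theta=1/2$, every $v\in S$ completes in $\psi'$ by round $2kt_{i_S(1/2)}\le4kf_S^*$. In step (v), round $f$ of $\psi'$ is run by time $3f/\epsilon$, and round $f$ of $\psi$ by time $(1+\epsilon)f$. Thus $f_S\le12kf^*_S/\epsilon$ always, and failures add at most $12\epsilon kf_S^*$ to $\mathbf E[f_S]$.

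*The main term.* Given the outcome of steps (i) and (ii), the first $i$ blocks have expected total length at most $(1/4+O(\epsilon))\,kt_i/\alpha$.

For `pSMC`, a job $v$ that does not fail completes in its own block $i$, and $\mathbf E[t_i]\le f^*_{\{v\}}/(1-\epsilon)$. Hence $\mathbf E[f_v]\le(1/4+O(\epsilon))kf^*_{\{v\}}$.

For `pRC`, a set $S$ with no failed job completes by the end of block $i_S(\alpha)$, and
$$\mathbf E\Big[\frac{t_{i_S(\alpha)}}{\alpha}\Big]=\frac2{1-\epsilon^2}\int_\epsilon^1t_{i_S(\alpha)}\,d\alpha\le\frac{2f_S^*}{1-\epsilon^2}.$$
Hence $\mathbf E[f_S]\le(1/2+O(\epsilon))kf^*_S$. Summing with the weights proves the theorem. □

Combining Theorems 2.4, 3.1 and 5.2, we get the following.

COROLLARY 5.3. *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On intersection graphs of $k$-sets, and on $(k+1)$-claw free graphs, the best ratio achievable in randomized polynomial time is $(1/4+o(1))k$ for* `SC` *and* `pSMC`*. It is $(1/2+o(1))k$ for* `pRC` *and for* `RC` *with unit lengths.*

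## 6. THE NON-PREEMPTIVE CASE

Theorem 5.2 compares a schedule with a relaxation of the preemptive problem. The next example shows that its ratio for `pSMC` cannot be carried over to `npSMC` in this way.

THEOREM 6.1. *For every $k\ge3$ and $\epsilon>0$ there is a weighted instance with a $(k+1)$-claw free conflict graph, on which the non-preemptive optimum is at least $(1/2-\epsilon)k$ times the preemptive optimum. This holds both for the weighted sum of completion times and for the makespan.*

PROOF. Let $B$ be a large integer. Take $B$ disjoint copies of the grid $[B]\times[B^2]\times\dots\times[B^k]$, each with $T$ points. The jobs are the axis-parallel lines of these grids. Both the length and the weight of a line equal its number of points, so the total length is $X=kBT$.

Two lines conflict if they are disjoint. Pairwise intersecting axis-parallel lines have a common point, as can be checked one coordinate at a time. Hence an independent set consists of at most $k$ lines through one point, all of different lengths. In particular, the graph is $(k+1)$-claw free.

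A preemptive schedule devotes one round to each point, grid after grid, and runs the $k$ lines through that point. Its makespan is $BT$, and its cost is at most $kT^2B(B+1)/2$.

Now fix a non-preemptive schedule. Call a unit of work *minor* if its job is not one of the two longest jobs running in that round. Charge it to the pair $(u,v)$ of those two jobs, where $u$ is the longer.

The lines $u$ and $v$ meet in a single point. All work charged to $(u,v)$ belongs to lines through that point that are shorter than $v$, and these have total length at most $2x_v/B$. For a fixed $v$, a longer job that overlaps $v$ in time must run in the first or the last round of $v$. So there are at most $2k$ choices of $u$, and the total minor work is at most $4kX/B$.

The remaining $X'\ge(1-4k/B)X$ units are processed at most two per round. The makespan is therefore at least $X'/2$. The cost $\sum_vx_vf_v$ is at least the sum of the round numbers of these units, which is at least $X'^2/4$. As $B\to\infty$, both resulting lower bounds on the ratio tend to $k/2$. □

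Gandhi et al. [2008] use the factor $\rho=k$ between the non-preemptive and preemptive makespans of $(k+1)$-claw free graphs, in their property (P3′). By Theorem 6.1, this factor can be improved by at most a factor of 2, whatever the running time. We leave open whether `npSMC` admits a $(1/4+o(1))k$-approximation through a relaxation that takes non-preemption into account.
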